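# On the Minimax Rate and the Suboptimality of Manhattan Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manhattan non-negative matrix factorization (MahNMF) learns $r$ non-negative bases by minimizing the $\ell_1$ reconstruction error of $n$ examples. In this paper, we determine how well it performs and how well any method could perform. Up to logarithmic and $r^{o(1)}$ factors, and in every dimensionality $m\ge 3r$, the minimax estimation error is $\min\{(r/n)^{1/3},\,r^{3/4}/\sqrt n\}$, the worst-case estimation error of MahNMF is $r^2/n+r^{3/4}/\sqrt n$, and the worst-case generalization error is $r/\sqrt n$. MahNMF is therefore polynomially suboptimal: every global minimizer of its objective can overfit until the sample size is nearly quadratic in $r$, although a nearly linear sample suffices for learning. A post-processing step that solves polynomially many linear programs restores the minimax rate.**

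***Index Terms*—Manhattan distance, non-negative matrix factorization, minimax rate, estimation error, sample compression.**

## I. INTRODUCTION

High-dimensional non-negative data can often be represented by additive combinations of a few parts. Non-negative matrix factorization (NMF) [1] learns such parts by approximating a data matrix $X\in\mathbb R_+^{m\times n}$ by $WH$, where $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. Manhattan NMF (MahNMF) [2], [3] measures the residual in the entrywise $\ell_1$ norm, which suits data with occlusions and outliers.

Liu and Tao [4] asked how well the learned bases reconstruct new examples. They bounded the estimation error by twice the generalization error, and the latter by $\mathcal O(\sqrt{mr\ln(mn)/n})$. They also conjectured that a dimensionality-independent bound exists. The same route has been taken for the squared Euclidean loss, with both dimensionality-independent [5] and dimensionality-dependent [6], [7] results. It leaves two questions open:

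1) How many examples does MahNMF really need?
2) Can another method learn equally good bases from fewer examples?

We answer both. The following rates, capped at one, are worst cases over distributions on the non-negative part of the $\ell_1$ unit ball.

| Quantity | Rate | Examples needed for error $\epsilon$ |
|---|---|---|
| Generalization error | $r/\sqrt n$ | $r^2/\epsilon^2$ |
| Estimation error of MahNMF | $r^2/n+r^{3/4}/\sqrt n$ | $r^2/\epsilon+r^{3/2}/\epsilon^2$ |
| Minimax estimation error | $\min\{(r/n)^{1/3},r^{3/4}/\sqrt n\}$ | $\min\{r/\epsilon^3,r^{3/2}/\epsilon^2\}$ |

The upper bounds hold for every $m$, up to powers of $\ln(3rn)$. The lower bounds hold for $m\ge3r$, up to $r^{o(1)}$. The first row confirms the conjecture of [4]. The other two show that uniform convergence gives the right answer to neither question. They also show that MahNMF becomes minimax optimal at $n\approx r^{5/2}$, where the optimal rate changes from a cube root to a square root.

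Gaps between empirical risk minimization (ERM) and optimal learning are known in stochastic convex optimization, where the loss can be designed for the purpose. Shalev-Shwartz et al. [8] found the first, and used a small perturbation to make the bad minimizer unique. Feldman [9] used error-correcting codes to obtain a gap in linear dimension, and Burla and Livni [10] extended this to all minimizers. We borrow codes and perturbations from these works, and locally consistent relaxations of codes from linear programming decoding [11]. Here, however, the loss is prescribed and non-convex. The data must force the learner to spend its own bases on the decoder.

Our upper bounds draw on approximate sample compression [12], multiplicative weights [13], row sampling for $\ell_1$ regression [14], and offset processes [15]. We also use the splitting of a convex function into a linear part and a non-negative remainder, as in Carmon et al. [16].

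Section II sets up the problem. Sections III and IV state the upper and lower bounds, Section V proves them, and Section VI concludes.

## II. PROBLEM SETUP

### A. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, $x\wedge y$ for the entrywise minimum, $W_j$ for the $j$-th column of $W$, and $[k]=\{1,\dots,k\}$. The examples $x_1,\dots,x_n$ are drawn independently from a distribution $\rho$ on $\{x\in\mathbb R_+^m:\|x\|\le1\}$. Other radii follow by scaling. The letter $C$ denotes absolute constants that may change between occurrences. We set
$$L=\ln(3rn),\qquad \psi=\min\{1,\ (r/n)^{1/3},\ r^{3/4}/\sqrt n\}.$$

### B. MahNMF

Rescaling the bases does not change the problem, so let $\mathcal W$ be the set of non-negative $m\times r$ matrices whose columns have norm one. The reconstruction error is
$$f_W(x)=\min_{h\ge0}\|x-Wh\|\in[0,1].$$
For $W\in\mathcal W$ and $h\ge0$,
$$\|x-Wh\|=\|x\|+\|h\|-2\|x\wedge Wh\|.\tag{1}$$
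Hence every optimal $h$ lies in $\mathcal H=\{h\ge0:\|h\|\le2\}$, and $f_W(x)$ is continuous on the compact set $\mathcal W$. Linear programming duality gives
$$f_W(x)=\max\{\langle z,x\rangle:\|z\|_\infty\le1,\ W^Tz\le0\}.\tag{2}$$

### C. Estimation Error and Generalization Error

Let $R(W)=Ef_W(x)$, $R_n(W)=n^{-1}\sum_if_W(x_i)$ and $R^*=\min_{\mathcal W}R$. The *estimation error* of $W$ is $R(W)-R^*$. The *generalization error* is $\sup_{\mathcal W}|R-R_n|$. An *estimator* is a possibly randomized map from samples to $\mathcal W$.

MahNMF returns a minimizer of $R_n$. Since exact minimization is NP-hard [3], our upper bounds allow for an optimization error $\operatorname{gap}(W)=R_n(W)-\min_{\mathcal W}R_n$.

## III. GENERALIZATION AND ESTIMATION ERROR BOUNDS

*Theorem 1:* For all $m,r,n$ and $\rho$,
$$E\sup_{W\in\mathcal W}|R(W)-R_n(W)|\le CL^3\,r/\sqrt n .$$

The estimation error of MahNMF is smaller than this bound suggests.

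*Theorem 2:* For all $m,r,n,\rho$ and every estimator $\hat W$,
$$ER(\hat W)-R^*\le2E\operatorname{gap}(\hat W)+CL^7\left(\frac{r^2}n+\frac{r^{3/4}}{\sqrt n}\right).$$

To do better, we rebuild the learned bases from a small amount of information. Append a coordinate $0$ in which all examples vanish. Deleting this row from a matrix cannot increase its reconstruction error, so $R^*$ and $\min R_n$ are unchanged. We assume that this coordinate is present in all proofs of upper bounds.

Given the examples, $W\in\mathcal W$ and $\epsilon\in(0,1]$, the *compression* $\mathcal C_\epsilon(W)$ is computed as follows. All ties are broken by fixed rules.

1) Say that $x$ *covers* the entry $(t,j)$ if $W_{tj}\le(r/\epsilon)x_t$. Call an entry *open* if no selected example covers it. While some example covers open entries of total mass greater than $\epsilon$, select it. Then, in each column, move the mass of the open entries to coordinate $0$. Call the result $V\in\mathcal W$.

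2) Let $\mu$ be the probability vector proportional to $e_0$ plus the sum of the selected examples. Start with $U_j=\mu$ for all $j$, and let $z_i$ be the lexicographically smallest maximizer in (2) for $(U,x_i)$. While $s\langle z_i,V_j-U_j\rangle>\epsilon$ for some $i$, $j$ and sign $s$, multiply each $U_{tj}$ by $\exp(s\epsilon z_{it})$, renormalize $U_j$, and recompute all $z_i$. Return $U$.

The *transcript* lists the selected examples and the successive triples $(x_i,j,s)$. It determines $\mu$ and $U$ without reference to $W$.

*Lemma 1:* The transcript has length at most $4r\epsilon^{-2}\ln(2r/\epsilon)$, and $f_U(x_i)\le f_W(x_i)+8\epsilon$ for every $i$.

*Theorem 3:* Let $\epsilon$ be the smallest power of two that is at least $\min\{1,L^3\psi\}$. For all $m,r,n,\rho$ and every estimator $\hat W$,
$$ER(\mathcal C_\epsilon(\hat W))-R^*\le2E\operatorname{gap}(\hat W)+CL^3\psi .$$

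The output still has $r$ non-negative bases, and $\hat W$ may come from any solver.

## IV. LOWER BOUNDS

We write $A\preceq B$ if $A\le r^{C/\ln\ln r}B$. In this section $r$ exceeds an absolute constant and $m\ge3r$.

*Theorem 4:* For every $n$ and every estimator $\hat W$, there is a distribution for which $ER(\hat W)-R^*\succeq\psi$.

*Theorem 5:* (a) For every $n\ge8r\ln r$, there is a distribution for which, with probability at least $3/4$, **every** minimizer $W$ of $R_n$ satisfies
$$R(W)-R^*\succeq\min\{1,r^2/n\}.$$
(b) For every $n$, there is a distribution for which $E\sup_{\mathcal W}|R-R_n|\succeq\min\{1,r/\sqrt n\}$.

The lower bound for MahNMF in the table follows from Theorem 5(a) when $8r\ln r\le n\le r^{5/2}$, and from Theorem 4 otherwise. For example, at $n=r^2$ all exact solutions of MahNMF can have estimation error $r^{-o(1)}$, while the expected error after compression is at most $r^{-1/3+o(1)}$.

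## V. PROOFS

### A. Auxiliary Results

We use three standard facts [17].

First, Bernstein's inequality has the following consequence. If $|\phi|\le v$, $\theta\in(0,1]$, and $\hat E$ averages $s$ independent draws, then with probability at least $1-2e^{-u}$,
$$|\hat E\phi-E\phi|\le\theta E|\phi|+Cvu/(\theta s).\tag{3}$$

Second, $M$ centered sub-Gaussian variables $Z_i$ with variance proxy one satisfy $E\max_iZ_i^2\le C\ln(2M)$.

Third, suppose that a $[0,1]$-valued class has empirical sup-norm covering numbers at most $\mathcal N(\gamma)$. By symmetrization and Dudley's bound, its expected uniform deviation is at most $C/n+Cn^{-1/2}\int_{1/n}^1\sqrt{\ln(2\mathcal N(\gamma))}\,d\gamma$.

### B. Proof of Lemma 1

The total mass of $W$ is $r$, so at most $r/\epsilon$ examples are selected. Let $W^o$ consist of the entries that remain open, and let $h\in\mathcal H$. Then
$$\|x_i\wedge W^oh\|\le\sum_{t,j}\min\{x_{it},W^o_{tj}h_j\}\le2\epsilon+\epsilon .$$
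Indeed, the open entries covered by $x_i$ have mass at most $\epsilon$, and the other open entries satisfy $x_{it}<\epsilon W_{tj}/r$. By (1),
$$0\le f_V(x_i)-f_W(x_i)\le6\epsilon.\tag{4}$$

Entrywise, $V_j\le2(r/\epsilon)^2\mu$. Thus $\sum_j\mathrm{KL}(V_j\|U_j)$ is initially at most $r\ln(2r^2/\epsilon^2)$. By Hoeffding's lemma, an update decreases it by
$$s\epsilon\langle z_i,V_j\rangle-\ln\sum_tU_{tj}e^{s\epsilon z_{it}}\ge s\epsilon\langle z_i,V_j-U_j\rangle-\epsilon^2/2\ge\epsilon^2/2 .$$
This gives the bound on the length. At termination,
$$|\langle z_i,(V-U)h\rangle|\le2\epsilon\quad\text{for all }i\text{ and }h\in\mathcal H.\tag{5}$$
Hence $\|x_i-Vh\|\ge\langle z_i,x_i-Vh\rangle\ge f_U(x_i)-2\epsilon$, and (4) completes the proof. ■

### C. Proof of Theorem 1

The following lemma underlies all three upper bounds.

*Lemma 2:* Fix $n$ examples, $0<\delta\le\gamma\le1$ and $\theta\in(0,1]$. Let $\Lambda=\ln(3rn/(\theta\delta))$. Then $\mathcal W$ can be partitioned into at most
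$$\exp\left(C\Lambda^4\left(\frac r{\delta^2}+\frac{r^2}{\theta\gamma}\right)\right)$$
cells with the following property. Any $W,W'$ in one cell have the same compression $U$ at accuracy $\delta$, and on every example
$$|f_W-f_{W'}|\le\theta(f_W-f_U+8\delta)+11\gamma.\tag{6}$$
If $\gamma=1$, the term $r^2/(\theta\gamma)$ can be omitted.

*Proof.* First partition by transcript. By Lemma 1 there are at most $\exp(C\Lambda^2r/\delta^2)$ transcripts, and this suffices if $\gamma=1$. Fix a transcript, and hence $\mu$, $U$ and the $z_i$. For $W$ with this transcript, define
$$A_i(h)=-\langle z_i,Uh\rangle,\qquad B_i(h)=\|x_i-Vh\|-\langle z_i,x_i-Vh\rangle .$$
Both are non-negative. Let $g_i=\min_{\mathcal H}(A_i+B_i)$. By (4) and (5),
$$-8\delta\le f_W(x_i)-f_U(x_i)-g_i\le2\delta.\tag{7}$$

*(1) Sampling rows.* Let $p_t=(2r)^{-1}\sum_j(V_{tj}+U_{tj})$, which is a probability vector. For $p_t>0$, let $a_t$ be the $t$-th row of $V$ divided by $p_t$, so that $\|a_t\|\le2r$. Put
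$$\phi_{it}(h)=|x_{it}/p_t-\langle a_t,h\rangle|-z_{it}\big(x_{it}/p_t-\langle a_t,h\rangle\big).$$
On $\mathcal H$, both $(Uh)_t$ and $(Vh)_t$ are at most $4rp_t$. If $x_{it}>4rp_t$, complementary slackness gives $z_{it}=1$, so row $t$ contributes nothing to $B_i$. Therefore
$$B_i(h)=E_{t\sim p}\phi_{it}(h),\quad0\le\phi_{it}\le8r,\quad|\phi_{it}(h)-\phi_{it}(h')|\le4r\|h-h'\|_\infty .$$

Draw $s=\lceil Cr\Lambda^3/(\theta\gamma)\rceil$ rows from $p$. We claim that, with probability at least $3/4$,
$$|\hat E\phi_{it}(h)-B_i(h)|\le\theta B_i(h)/16+\gamma/32\quad\text{for all }i\text{ and }h\in\mathcal H.\tag{8}$$
For $k\ge0$, divide $\mathcal H$ into boxes by rounding down to multiples of $2^{-k}$. There are at most $(r+1)^{2^{k+1}}$ boxes. Let $h^k$ minimize $B_i$ on the closure of the box containing $h$. Within $\gamma/200$, the function $\phi_{it}(h)$ is the sum of $O(\Lambda)$ increments $\phi_{it}(h^k)-\phi_{it}(h^{k-1})$, where the subtracted term is zero for $k=0$.

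The $k$-th increment is determined by $i$ and the box at level $k$. It is bounded by $8r2^{-k}$, and its mean absolute value is at most $2B_i(h)$. Apply (3) with $u=C2^k\Lambda$ and with $\theta/(C\Lambda)$ in place of $\theta$. A union bound and summation over $k$ give (8).

*(2) Recording the sample.* Let $\bar x=\sum_ix_i$. By Markov's inequality, with probability at least $3/4$ all sampled rows satisfy $\bar x_t/p_t\le4ns$. A *record* lists, for each draw, the index $t$ and the values $\bar x_t/p_t\in[0,4ns]$ and $a_t\in[0,2r]^r$, rounded down to multiples of $\gamma/200$.

A record determines each sampled $x_{it}/p_t$ within $\gamma/200$, and so determines $\hat E\phi_{it}$ within $\gamma/32$ on $\mathcal H$. Adding the known function $A_i$ and minimizing gives numbers $\tilde g_i$ that depend only on the record. By (8), with probability at least $1/2$ we obtain a record that is *accurate* for $W$, meaning that
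$$|\tilde g_i-g_i|\le(\theta g_i+\gamma)/16\quad\text{for all }i.$$

*(3) Counting.* We have $p\le\nu:=(r/\delta)^2\mu+(2r)^{-1}\sum_jU_j$, and $\nu$ depends only on the transcript. Give a record with indices $t_1,\dots,t_s$ the weight $\prod_l\nu_{t_l}$. Since $\|\nu\|\le2(r/\delta)^2$, the total weight of all records is at most $e^{Csr\Lambda}$, whatever $m$ is. The records that are accurate for any given $W$ have total weight at least $1/2$.

Consider the pseudometric $\max_i|\ln(g_i+\gamma/\theta)-\ln(g_i'+\gamma/\theta)|$. Matrices at distance greater than $\theta/4$ share no accurate record. A maximal set with this separation therefore has at most $2e^{Csr\Lambda}$ members, and it yields a partition into cells of diameter at most $\theta/2$. Within a cell, $|g_i-g_i'|\le\theta g_i+\gamma$. Together with (7), this gives (6). ■

With $\delta=\theta=\gamma$, the cells have sup-norm diameter at most $20\gamma$, and their number is at most $\exp(C\Lambda^4r^2/\gamma^2)$. Dudley's bound gives Theorem 1. ■

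### D. Proofs of Theorems 2 and 3

Draw $n$ independent pairs of examples. By independent fair coins, assign one member of each pair to training and the other to testing. Let $P$ and $P'$ be the two empirical means, and put $Q=(P+P')/2$ and $D=(P'-P)/2$. Condition on the pairs. Then $Q$ is fixed, and for a fixed function $g$, the variable $Dg$ is sub-Gaussian with variance proxy $Qg^2/n$.

Let $f^\circ$ minimize $Qf_W$, and put $\Delta_W=Q(f_W-f^\circ)\ge0$. Since $EP'f^\circ=EQf^\circ\le R^*$, the expected estimation error of an estimator $W$ is at most the expectation of
$$P'(f_W-f^\circ)\le2\operatorname{gap}(W)+3D(f_W-f^\circ)-\Delta_W.\tag{9}$$
Here we used $P'=2P+3D-Q$.

Compression controls the loss from one side only, but near the optimum it also controls distances. Suppose that $W$ and $W'$ have the same compression $U$ at accuracy $\delta$ on the $2n$ examples. Then $\min\{f_W,f_{W'}\}\ge f_U-8\delta$ and $Qf_U\ge Qf^\circ$, so
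$$Q|f_W-f_{W'}|\le\Delta_W+\Delta_{W'}+16\delta.\tag{10}$$

Fix $\epsilon=2^{-K}\in[n^{-1/2},1]$. For $0\le k\le K$, apply Lemma 2 to the $2n$ examples with
$$\delta_k=2^{-k},\qquad\theta_k=\gamma_k=\min\{1,\sqrt r\,\delta_k\}.$$
This gives at most $\exp(CL^4r/\delta_k^2)$ cells, each of sup-norm diameter at most $20\gamma_k$. In each cell choose a representative whose $\Delta$ is within $\epsilon$ of the infimum over the cell. Let $f_k$ be the loss function of the representative of $W$, and set $f_{-1}=f^\circ$ and $\delta_{-1}=\gamma_{-1}=1$. By (10), the links $\lambda_k=f_{k+1}-f_k$ satisfy
$$|\lambda_k|\le40\gamma_k,\qquad Q|\lambda_k|\le C(\Delta_W+\delta_k).\tag{11}$$

Consider any chain of $O(L)$ links that satisfy (11) with $\delta_k\ge\epsilon$. Suppose that $\lambda_k$ belongs to a set of size at most $e^{H_k}$, $H_k\ge1$, that does not depend on the coins. We have $Q\lambda_k^2\le C\gamma_k\delta_k(1+\Delta_W/\epsilon)$. Bounding $D\lambda_k/\sqrt{Q\lambda_k^2}$ by its largest absolute value over that set gives
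$$3D\sum_k\lambda_k\le Y\sqrt{1+\Delta_W/\epsilon}\le\frac{\Delta_W+\epsilon}2+\frac{Y^2}{2\epsilon},\qquad EY^2\le\frac{CL^2}n\max_k\gamma_k\delta_kH_k,\tag{12}$$
where $Y$ does not depend on $W$.

*Proof of Theorem 3.* We may assume that $L^3\psi<1$. The estimator $W=\mathcal C_\epsilon(\hat W)$ is determined by a transcript made from the $2n$ examples. It therefore lies in a fixed set of size at most $\exp(CL^2r/\epsilon^2)$, and we may end the chain with $f_{K+1}=f_W$. For all $k$,
$$\gamma_k\delta_kH_k\le CL^4r\min\{1/\epsilon,\sqrt r\}.$$
Also, $\operatorname{gap}(W)\le\operatorname{gap}(\hat W)+8\epsilon$. Thus (9) and (12) give
$$ER(W)-R^*\le2E\operatorname{gap}(\hat W)+C\epsilon+\frac{CL^6r\min\{1/\epsilon,\sqrt r\}}{n\epsilon}.$$
By the choice of $\epsilon$, the last two terms are at most $CL^3\psi$. ■

*Proof of Theorem 2.* We may assume that $n\ge r^2$. Let $\epsilon$ be the smallest power of two that is at least $r^{3/4}/\sqrt n$. Continue the chain for $k>K$ with $\delta_k=\epsilon$ and $\gamma_k=\max\{\epsilon,\gamma_{k-1}/2\}$, up to the first $K'>K$ with $\gamma_{K'}=\epsilon$. On these levels use $\theta_k=\theta=1/(18K')$.

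Let $U$ be the compression of $W=\hat W$ at accuracy $\epsilon$ on the $2n$ examples. Then $G=f_W-f_U+8\epsilon$ is non-negative, and $QG\le\Delta_W+8\epsilon$. For $k\ge K$, define $\lambda_k$ by truncating $f_{k+1}-f_k$ to $[-40\gamma_k,40\gamma_k]$, so that (11) still holds. By (6), each truncation changes the link by at most $2\theta G$, and $|f_W-f_{K'}|\le\theta G+11\epsilon$. Hence
$$\Big|f_W-f^\circ-\sum_k\lambda_k\Big|\le G/6+11\epsilon .$$
Since $|Dg|\le Q|g|$, this remainder adds at most $\Delta_W/2+C\epsilon$ to (9).

For $k\ge K$ we have $\gamma_k\le\sqrt r\,\epsilon$ and $H_k\le CL^5(r/\epsilon^2+r^2/\gamma_k)$. Thus $\gamma_k\delta_kH_k\le CL^5(r^{3/2}+r^2\epsilon)$ on every level. Combining (9) and (12) proves the theorem. ■

### E. Reading a Codeword with Non-negative Bases

Both lower bounds use a device by which shared bases read any one of $N^{1-o(1)}$ bits stored in a single further basis.

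Let $\ell$ be the smallest odd integer that is at least $\sqrt{\ln r}$, and put $\kappa=\lceil\ell/10\rceil$ and $q=2^{16}$. Call $N=\ell^d$ *admissible* if $\ell\le N\le r/q^{2\ell}$. Note that $C^\ell$, $C^d$ and $\ln r$ are all $\preceq1$. The examples constructed below have norm $\preceq1$. Rescaling them into the unit ball does not affect the conclusions, so we leave them unscaled.

By the Gilbert–Varshamov bound, there is a code $\{\pm\}^\kappa\to\{\pm\}^\ell$ whose codewords differ pairwise in at least $\ell/4$ positions. We apply it along $d$ axes in turn.

The *nodes* at level $i\in\{0,\dots,d\}$ are the strings in $[\ell]^i\times[\kappa]^{d-i}$. Level $0$ consists of $\kappa^d\succeq N$ *roots*, and level $d$ of $N$ *leaves*. There are at most $N$ non-leaves. A *gate* at level $i<d$ is obtained by fixing all letters except the $(i+1)$-st. It has $\kappa$ input nodes at level $i$ and $\ell$ output nodes at level $i+1$. A *pattern* $c$ of the gate assigns signs to its inputs and the corresponding codeword to its outputs. Any assignment $\tau$ of signs to the roots extends through the gates to all nodes.

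The *children* of a non-leaf $v$ are the outputs of the unique gate with input $v$. A root $o$ and its descendants form a tree $T_o$ that contains all leaves. Give a node $v$ at level $i$ the weight $\omega_v=16^{i-d}\ell^{-i}$. Leaves have weight $1/N$, and roots have weight $\omega_0=16^{-d}$.

Introduce two coordinates $e_{v,+},e_{v,-}$ for each node. For a pattern $c$ of the gate with input $v$, an array $w\in[0,1]^{\text{leaves}\times\{\pm\}}$ and a sign $\sigma$, define
$$P_{v,c}=e_{v,c(v)}+\frac{16}\ell\sum_{a\text{ child of }v}e_{a,-c(a)},\qquad P(w)=\frac1N\sum_{v,s}w_{v,s}e_{v,s},$$
$$y_{o,\sigma}=\omega_0e_{o,\sigma}+\sum_{v\in T_o\setminus\{o\}}\omega_v(e_{v,+}+e_{v,-}),$$
$$F_{o,\sigma}(w)=\min_{0\le\lambda\le1}\Big\|y_{o,\sigma}-P(w)-\sum_{\text{non-leaves }v\in T_o}\ \sum_c\omega_v\lambda_{v,c}P_{v,c}\Big\|.$$
Let $w^\tau_{v,s}=\mathbf 1\{s=\tau_v\}$. The *fractionality* of $w$ is $\operatorname{fr}(w)=N^{-1}\sum_v(1-|w_{v,+}-w_{v,-}|)$.

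*Lemma 3:* For all $w$ and $o$,
$$F_{o,+}(w)+F_{o,-}(w)\ge2\omega_0-4\operatorname{fr}(w).$$
Moreover, $F_{o,\sigma}(w^\tau)=2\omega_0\mathbf 1\{\sigma\ne\tau_o\}$.

*Proof.* Let $\lambda$ be the average of minimizers for the two signs. Put $A_v(s)=\sum_{c:c(v)=s}\lambda_{v,c}$ at non-leaves and $A_v(s)=w_{v,s}$ at leaves. If $a$ has parent $v$ in $T_o$, put $B_a(s)=\sum_{c:c(a)=s}\lambda_{v,c}$. Define the residuals
$$\varrho_o=\sum_s|A_o(s)-\tfrac12|,\qquad\varrho_a=\sum_s|A_a(s)+B_a(-s)-1|.$$
By convexity, $\sum_{v\in T_o}\omega_v\varrho_v\le(F_{o,+}+F_{o,-})/2$. Set
$$S_v=A_v(+)+A_v(-),\quad\alpha_v=A_v(+)-A_v(-),\quad\alpha_a'=B_a(+)-B_a(-).$$
For a child $a$ of $v$, adding and subtracting its two residual terms gives
$$|S_v-1|\le|S_a-1|+\varrho_a,\qquad|\alpha_a-\alpha_a'|\le\varrho_a.\tag{13}$$

Two patterns that disagree at $v$ disagree on at least a quarter of its children. Summing over pairs of patterns,
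$$A_v(+)A_v(-)\le4\operatorname{avg}_aB_a(+)B_a(-).$$
The product of two non-negative numbers with sum $S_v$ lies between $S_v/2$ and $S_v$ times their minimum. Hence $S_v-|\alpha_v|\le8\operatorname{avg}_a(S_v-|\alpha_a'|)$. Let $\phi_v=1-|\alpha_v|+|S_v-1|$, which is non-negative. By (13),
$$\phi_v\le8|S_v-1|+8\operatorname{avg}_a(1-|\alpha_a'|)\le16\operatorname{avg}_a(\phi_a+\varrho_a).$$
That is, $\omega_v\phi_v\le\sum_a\omega_a(\phi_a+\varrho_a)$. At a leaf, $\phi_v\le2(1-|\alpha_v|)$. Iterating down the tree gives
$$\omega_0\phi_o\le\sum_{v\ne o}\omega_v\varrho_v+2\operatorname{fr}(w).$$
Since $\varrho_o\ge|\alpha_o|\ge1-\phi_o$, the first claim follows.

For $w^\tau$, put unit weight on the patterns of $\tau$. The residual is zero if $\sigma=\tau_o$, and has norm $2\omega_0$ otherwise. The first claim shows that this is optimal. ■

### F. Proof of Theorem 4

We first construct a distribution for which every choice of codewords gives a global minimizer of $R$. We then perturb it to favor one choice.

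*(1) The intended bases.* Fix an admissible $N$. Take $\lfloor r/(q^{2\ell}N)\rfloor$ *blocks*, each containing $N$ *groups*. The number of groups is $k\succeq r$. A *site* is a triple consisting of a block, a node and a color in $[q]$. It has two coordinates, one for each sign. Each group $j$ colors the nodes, and thereby uses one site of its block for each node. Let $\pi_j$ copy the vectors of Section V-E to these sites.

Let $b=\lceil3\log_2r\rceil$. We choose the colorings so that
$$\text{any }b\text{ groups and }b\text{ sites have at most }b^2/8\text{ incidences.}\tag{14}$$
This is possible. For independent uniform colors, a given choice of groups and sites fails with probability at most $2^{b^2}q^{-b^2/8}=2^{-b^2}$, and there are at most $r^{2b}$ choices.

Each index $l\in[r]$ has two private coordinate vectors $t_l,t_l'$, called its *tags*. A matrix is *standard* if its columns are $t_l+t_l'+\eta P_l$, with $P_l$ as follows. The number $\eta\le1/100$ is fixed below.

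- Each group $j$ has an index, also written $j$, with $P_j=\pi_jP(w^j)$ for an arbitrary array $w^j$.
- There is a *rule* index for each block, non-leaf $v$, pattern $c$, and coloring of $v$ and its children. Its vector is the corresponding copy of $P_{v,c}$. We regard its tags as part of the site of $v$.
- The remaining indices have $P_l=0$.

The first two kinds number at most $k+k2^\kappa q^{\ell+1}\le r$. At most $2r+4qk\le3r$ coordinates are used.

Suppose that $x=\sum_l(a_lt_l+a_l't_l')+\eta y$, where $a\ge a'\ge0$ and $y$ vanishes on all tags. For a standard matrix,
$$f_W(x)=\|a-a'\|+\eta\min_{a'\le h\le a}\Big\|y-\sum_lh_lP_l\Big\|.\tag{15}$$
Indeed, moving $h_l$ outside $[a_l',a_l]$ costs $2$ per unit on the tags and saves at most $17\eta$ per unit elsewhere.

*(2) The examples.* Let $y_\xi=N^{-1}\sum_{\text{leaves }v}e_{v,\xi_v}$ for a sign vector $\xi$. In the following three distributions, $l,j,o,\sigma,\xi$ are independent and uniform.

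- *Anchors* ($\rho_A$): $t_l+t_l'+\eta P_l$, with $\pi_ly_\xi$ in place of $P_l$ when $l$ is a group.
- *Probes* ($\rho_B$): $t_j+\eta\pi_jy_\xi$.
- *Tests* ($\rho_C$): $x_{j,o,\sigma}=t_j+t_j'+\sum_{v,c}\omega_vt_{l(j,v,c)}+\eta\pi_jy_{o,\sigma}$. Here $v$ ranges over the non-leaves of $T_o$, and $l(j,v,c)$ is the rule for $(v,c)$ in the block and colors of $j$.

Write $R_A,R_B,R_C$ for the expected errors. Write $W^\tau$ for the standard matrix with $w^j=w^{\tau^j}$, where $\tau=(\tau^j_o)$ consists of $M=k\kappa^d\succeq rN$ signs.

*(3) Optimality among standard matrices.* By (15), $R_A$ takes the same value $R_A^0=\eta k/r$ on all standard matrices. Let $\alpha_v=w^j_{v,+}-w^j_{v,-}$. The mean probe error of group $j$ is
$$1+\eta-\frac\eta{2N}E\Big|\sum_v\xi_v\alpha_v\Big|.$$
Let $s_i=E|\xi_1+\dots+\xi_i|$. By Jensen's inequality, the expectation above is at most $Es_I$, where $I$ is a sum of independent Bernoulli variables with means $|\alpha_v|$. We have $s_{i+1}-s_i=\Pr\{\xi_1+\dots+\xi_i=0\}$, which is at least $1/\sqrt{2N}$ for even $i<N$. Since $N$ is odd, $s_N-s_i\ge(N-i)/(2\sqrt{2N})$.

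The mean probe error therefore exceeds its value at codewords by at least $\eta\operatorname{fr}(w^j)/(6\sqrt N)$. By Lemma 3, the mean test error falls below its value at codewords by at most $2\eta\operatorname{fr}(w^j)$. Thus every $W^\tau$ minimizes
$$\tilde R=R_B+R_C/(12\sqrt N)$$
among standard matrices.

*(4) No basis can be used heavily.* For $u\ge0$ with $\|u\|=1$, define
$$\operatorname{use}(u,x)=\max\{h\ge0:\|x\wedge hu\|\ge h/2\},\qquad\operatorname{gain}(u,x)=\max_{h\ge0}\big(2\|x\wedge hu\|-h\big).$$
Then $\operatorname{gain}\le\operatorname{use}\le2\|x\|$, and both vanish if less than half of the mass of $u$ lies in the support of $x$. By (1) and the subadditivity of $\|x\wedge\cdot\|$, deleting a column $u$ from a matrix increases the error at $x$ by at most $\operatorname{gain}(u,x)$. For the same reason, an optimal coefficient of $u$ is at most $\operatorname{use}(u,x)$.

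Let $\mathcal B$ be the set of sites on which $u$ has mass greater than $1/b$, so that $|\mathcal B|\le b$. For each group, consider the mass of $u$ on its sites outside $\mathcal B$. The sum of these masses over any $b$ groups is at most $1/b$ times the number of incidences with their $b$ most used sites. By (14), it is at most $b/8$. Hence fewer than $b$ groups have mass greater than $1/8$. In addition, at most four groups have mass greater than $1/4$ on their own tags.

Let $j$ be any other group, and let $x$ be supported on its tags and sites. Then $\|x\wedge hu\|\le3h/8+x(\mathcal B)$, where $x(\mathcal B)$ is the mass of $x$ on $\mathcal B$. Therefore
$$\operatorname{use}(u,x)\le8x(\mathcal B).\tag{16}$$

A node $v$ at level $i$ lies in $T_o$ with probability $\kappa^{i-d}$, and $\omega_v\kappa^{i-d}\le1/N$. A site is used by at most $N$ groups. Thus each site has mean mass at most $(2^\kappa+2)/k$ under $\rho_B$ and under $\rho_C$. By (16), $E\operatorname{use}(u,x)\preceq1/r$ under both. Reusing the optimal coefficients of $W$, we obtain, for every $W\in\mathcal W$ and every $W'\ge0$,
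$$\tilde R(W')-\tilde R(W)\le\frac\Gamma r\sum_l\|W_l-W_l'\|,\qquad\text{where }1\le\Gamma\preceq1.\tag{17}$$

*(5) Optimality among all matrices.*

*Lemma 4:* We can choose $\eta\succeq1$ so that the following holds. For each $W\in\mathcal W$ there is a matrix $W'$, standard up to the order and scaling of its columns, with
$$\sum_l\|W_l-W_l'\|\le8r\big(R_A(W)-R_A^0\big).$$

*Proof.* Say that a column *claims* $l$ if more than half of its mass is on the tags of $l$. Call it *stray* if it claims no index.

We first bound the sum over $l$ of the mean gain of a stray column on anchor $l$. Each gain is at most $34\eta$, because the tag coordinates alone yield no gain. Each coordinate lies in the supports of $\preceq1$ non-group anchors, so only $\preceq1$ of these have positive gain. Apart from $b+4$ exceptions, the group anchors contribute at most $8b\eta$ in total, by (16). The sum is therefore $\preceq\eta$. Fix $\eta\succeq1$ so that it is at most $1/2$.

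Suppose that $s$ indices are unclaimed. Then at most $s$ columns are stray, and at most $s$ indices are claimed more than once. Delete the stray columns. Let $\mathcal L_l$ be the resulting mean error on anchor $l$ minus its standard value, which is $0$ or $\eta$. Then
$$r\big(R_A(W)-R_A^0\big)\ge\sum_l\mathcal L_l-s/2.$$
Anchor $l$ can now use only the columns that claim $l$. Thus $\mathcal L_l\ge2$ if $l$ is unclaimed. In all cases $\mathcal L_l\ge-\eta$.

Suppose that $l$ is claimed by exactly one column. Rescale it so that its two tag entries are $1$ and $1-\chi$, with $\chi\in[0,1]$, and let $u'$ be the rest of it. The scaling factor is at least one. At coefficient $h$, the error on these tags is at least $\max\{|1-h|,\chi\}$.

If $\|u'\|>1/2$, the error is at least $|1-h|+h/2-17\eta$, so $\mathcal L_l\ge1/4$. If $\|u'\|\le1/2$, the error on the anchor $t_l+t_l'+\eta y$ is at least
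$$\tfrac12|1-h|+\tfrac12\chi+\|\eta y-hu'\|\ge\tfrac12\chi+\|\eta y-u'\|.$$
For a group, each of the $2N$ leaf coordinates of $y$ is $0$ or $1/N$ with equal probability. Hence $E\|\eta y-u'\|=\eta+\min_w\|\eta\pi_lP(w)-u'\|$. In every case, the original column is within $8\mathcal L_l$ of a positive multiple of a standard column for $l$.

Match these columns to their indices. Match the others, of which there are at most $2s$, arbitrarily to the remaining indices, at distance at most $2$ each. Since $2s-\eta s-s/2\ge4s/8$, the lemma follows. ■

By Lemma 4, (17) and step (3), every $W^\tau$ minimizes $R_A+\tilde R/(8\Gamma)$ over all matrices. Let $\rho_0$ be the corresponding normalized mixture, and $R_0$ its expected error. The tests have total probability $\beta\succeq N^{-1/2}$.

*(6) Perturbation.* We apply Assouad's method [18]. Let $\zeta=\frac13\min\{1,\sqrt{M/(n\beta)}\}$. Obtain $\rho_\tau$ from $\rho_0$ by multiplying the probability of $x_{j,o,\sigma}$ by $1+\zeta\sigma\tau^j_o$. Its expected error is
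$$R_\tau(W)=R_0(W)+\frac{\beta\zeta}{2M}\sum_{j,o}\tau^j_o\,d_{j,o}(W),\qquad d_{j,o}(W)=f_W(x_{j,o,+})-f_W(x_{j,o,-}).$$
Since $f_W$ is $1$-Lipschitz, $|d_{j,o}|\le\gamma:=2\eta\omega_0$. By Lemma 3, $d_{j,o}(W^\tau)=-\gamma\tau^j_o$. Hence
$$R_\tau(W)-R_\tau(W^\tau)\ge\frac{\beta\zeta}{2M}\sum_{j,o}\big(\gamma+\tau^j_od_{j,o}(W)\big).$$

Flipping one sign of $\tau$ changes the law of the sample by a KL divergence of at most $4n\beta\zeta^2/M\le4/9$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\tau$, every estimator therefore has $E[\tau^j_od_{j,o}(\hat W)]\ge-\gamma/2$. Its mean estimation error is at least
$$\beta\zeta\gamma/4\succeq\min\Big\{N^{-1/2},\ \sqrt{r\sqrt N/n}\Big\}.$$
The right side equals $\psi$ at $N=\min\{r,\max\{1,(n/r)^{2/3}\}\}$. Some admissible $N$ is within a factor $\ell q^{2\ell}\preceq1$ of this value. ■

### G. Proof of Theorem 5

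Take the largest admissible $N$, and use the coordinates of Section V-E without blocks or colors. Add two *register* coordinates $e^*_{o,+},e^*_{o,-}$ for each root. Put $\eta=1/(2\ell)$.

*(1) The intended bases.* We use three kinds of rule vectors $P_l$:

- the *tree rules* $P_{v,c}$;
- the *unit rules*, which are the coordinate vectors of the leaves and registers;
- a *gate rule* $\sum_{\text{inputs }v}e_{v,c(v)}+\sum_{\text{outputs }a}e_{a,-c(a)}$ for each gate and pattern $c$, with $e^*$ in place of $e$ at roots.

Each rule has four private tags $t_{l,i}$, $i\in\mathbb Z/4\mathbb Z$, and four *anchors*
$$g_{l,i}=t_{l,i}+t_{l,i+1}+\mathbf 1\{i=0\}\,\eta P_l .$$
Add new coordinate vectors as further anchors until there are $r-N$ anchors. Each group $j\in[N]$ has one tag $t_j$. At most $r+6N\le3r$ coordinates are used.

A *standard* matrix now consists of the anchors and, for each $j$, a column $t_j+\eta p_j$, where
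$$p_j=P(w^j)+\frac1N\sum_{o,s}w^{*j}_{o,s}e^*_{o,s}$$
and all entries of $w^j$ and $w^{*j}$ lie in $[0,1]$. Let $W^\tau$ have $w^j=w^{\tau^j}$ and $w^{*j}_{o,s}=\mathbf 1\{s\ne\tau^j_o\}$.

*(2) The examples.* A *query* for group $j$, with capacities $a_l\ge0$ and target $y$, is the vector $t_j+\sum_{l,i}a_lt_{l,i}+\eta y$. Its error under a standard matrix is
$$\eta\min_{0\le h\le a}\Big\|y-p_j-\sum_lh_lP_l\Big\|.\tag{18}$$
Indeed, the coefficients $(h_l,a_l-h_l,h_l,a_l-h_l)$ match the tags of rule $l$ exactly. Exceeding a capacity, or using a wrong coefficient for a group, costs at least as much on the tags as it can save elsewhere.

Each group has the following queries. Capacities and target entries that are not mentioned are zero.

- *Box:* capacity $1/N$ for all unit rules, and target $1/N$ on all leaf and register coordinates.
- *Encoder:* capacity $1/N$ for all gate rules, and target $1/N$ on all register coordinates and all coordinates of non-root nodes.
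- *Test for root $o$:* capacity $\omega_v$ for the tree rules of each $v\in T_o$, and $1/N$ for the unit rules of the other roots' registers. The target is $y_{o,+}$ plus $1/N$ on each register coordinate except $e^*_{o,+}$.
- *Tie-breaker:* capacity $1/N$ for the unit rules of the leaves, and target $1/N$ on all leaf coordinates and all $e^*_{o,+}$. This query is multiplied by a small $\delta>0$.

By (18), the errors of a test and of the tie-breaker are, respectively,
$$\eta F_{o,+}(w^j)+\frac\eta N\big(w^{*j}_{o,+}+1-w^{*j}_{o,-}\big),\qquad\frac{\delta\eta}N\sum_o\big(1-w^{*j}_{o,+}+w^{*j}_{o,-}\big).\tag{19}$$
Every $W^\tau$ reconstructs the anchors, boxes and encoders exactly. Its error on test $(j,o)$ is zero if $\tau^j_o=+$, and is $\gamma:=2\eta(\omega_0+1/N)\succeq1$ otherwise. There are $M=N\kappa^d\succeq r^2$ tests.

*(3) Part (b).* Let $\rho$ be uniform on the tests, and give the sign $-$ exactly to the tests that are underrepresented in the sample. Then $R(W^\tau)-R_n(W^\tau)$ is $\gamma$ times the total variation distance between $\rho$ and the empirical measure. A binomial count with mean $n/M$ has mean absolute deviation at least $C^{-1}\min\{n/M,\sqrt{n/M}\}$. The expected distance is thus at least $C^{-1}\min\{1,\sqrt{M/n}\}$, which proves (b).

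*(4) Exact solutions are standard.* Suppose that $W$ reconstructs all anchors, boxes and encoders exactly. A column used for an example is then supported within the support of that example.

For each $g_{l,i}$, choose a column $u_{l,i}$ that it uses and that is positive at $t_{l,i}$. The four columns of a rule are distinct, because no two of its anchors each contain the other's chosen tag. Likewise, choose a column for each padding anchor, and for each box a column that is positive at $t_j$. Their supports show that all these columns are distinct. They therefore exhaust the $r$ columns of $W$.

It follows that $g_{l,i}$ can use only $u_{l,i}$ and $u_{l,i+1}$. If it used $u_{l,i+1}$, that column would be a multiple of $t_{l,i+1}$, and $g_{l,i+1}$ would have to use $u_{l,i+2}$. Going around the cycle, all four columns would be multiples of tags, and $g_{l,0}$ could not be reconstructed. Hence each $u_{l,i}$ is a multiple of $g_{l,i}$.

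Finally, scale the column of group $j$ to have entry one at $t_j$. It is then entrywise at most both the box and the encoder, which share no rule tag. Thus $W$ is standard, up to order and scaling.

*(5) Part (a).* Spread probability $\beta=\min\{1/2,M/(20n)\}$ uniformly over the tests. Spread the rest uniformly over the other examples, of which there are at most $2r$. With probability at least $1-2/r-1/10\ge3/4$, the sample contains all of the other examples and at most half of the tests. Fix such a sample, and let $\tau^j_o=+$ exactly for the observed tests.

Write $R_n=\Phi_0+\delta\Phi_1$, where $\delta\Phi_1$ is the contribution of the tie-breakers. We have $\Phi_0(W^\tau)=0$. By step (4), every zero of $\Phi_0$ is standard. By (19), its registers agree with those of $W^\tau$ at the observed tests. If it minimizes $\Phi_1$ among these zeros, its remaining registers also agree with those of $W^\tau$.

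Exact reconstruction of the encoder then forces every gate at level $0$ to put its full weight on the pattern of $\tau^j$. By induction, the same holds at all levels, so $w^j=w^{\tau^j}$. Hence $W^\tau$ is, up to order and scaling, the unique minimizer of $\Phi_1$ on $\{\Phi_0=0\}$.

By compactness of $\mathcal W$, all minimizers of $R_n$ approach $W^\tau$, up to order and scaling, as $\delta\to0$. There are finitely many samples of size $n$. We can therefore fix one $\delta>0$ such that, for each sample of the above kind, every minimizer has error at least $\gamma/2$ on every unobserved test. Its expected error is then at least $\beta\gamma/4$.

The standard matrix with all signs $+$ errs only on the tie-breakers. For small enough $\delta$, this gives $R^*\le\beta\gamma/8$. The estimation error of every minimizer is thus at least $\beta\gamma/8\succeq\min\{1,r^2/n\}$. ■

## VI. CONCLUSIONS

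We have determined the generalization error of MahNMF, its estimation error, and the minimax estimation error, up to logarithmic and $r^{o(1)}$ factors. The three rates differ. A set of $r$ bases can store nearly $r^2$ bits in its reconstruction errors, which allows exact minimizers to overfit. Bases that reconstruct every training example as well, up to $\epsilon$, can be specified from the sample with only about $r/\epsilon^2$ bits, and passing to such bases is minimax optimal.

It remains open whether the factor $r^{o(1)}$ can be made polylogarithmic, and what the rates are when $m$ is very close to $r$.
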